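# THE AUBIN PROPERTY AND LIPSCHITZ SELECTIONS OF SOLUTION MAPPINGS FOR PARAMETRIC VECTOR VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves a vector counterpart of the Dontchev–Rockafellar theorem. We consider finite dimensional vector variational inequalities with an amply parameterized $C^1$ operator and a closed convex pointed solid ordering cone. The feasible sets are convex and given by nondegenerate polyhedral, second-order cone and semidefinite constraints. We show that the Pareto solution mapping has the Aubin property if and only if a local Lipschitz selection of Pareto solutions issues from every nearby weak solution, both for the given operator and for its $C^1$-small perturbations. Neither monotonicity nor any condition on the scalarizing weights is assumed. The weights along the selection can be chosen Hölder continuous with exponent $1/2$, and this exponent is optimal.

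**Keywords.** Aubin property; Lipschitz selection; Parametric vector variational inequality; Semidefinite cone; Solution mapping.

## 1. INTRODUCTION

Let $C\subset R^n$ be a closed convex pointed cone with nonempty interior, let $K(u)\subset R^m$ be a closed convex set depending on $u\in R^l$, and let $F:R^l\times R^m\to\mathscr L(R^m,R^n)$. The parametric vector variational inequality problem (PVVI) asks for the Pareto solutions
$$S(u):=\{y\in K(u)\mid F(u,y)(x-y)\notin -C\setminus\{0\},\ \forall x\in K(u)\}.\tag{1.1}$$
Replacing $C\setminus\{0\}$ by $\operatorname{int}C$ gives the set $S^w(u)$ of weak solutions. Fix $e\in\operatorname{int}C$, let $C^*$ be the positive dual cone, and put $\Delta:=\{\xi\in C^*\mid\langle\xi,e\rangle=1\}$. By separation, $y\in S^w(u)$ if and only if some *weight* $\xi\in\Delta$ satisfies
$$0\in F(u,y)^T\xi+N_{K(u)}(y).\tag{1.2}$$
The solutions having a weight in $\operatorname{int}C^*$ form the set $S^p(u)$ of proper solutions, and $S^p\subset S\subset S^w$.

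The problem goes back to Giannessi [1]. Its stability has mostly been studied under monotonicity assumptions; see, e.g., [2, 3]. Xue, Liao, Li and Lu [4] investigated the Aubin property of $S$ without monotonicity, using coderivatives of a gap function. Their final theorem assumes that $F(\hat u,\hat y)$ is injective and that $0$ is isolated in $F(\hat u,\hat y)(K(\hat u)-\hat y)$. For a convex feasible set, this means $K(\hat u)=\{\hat y\}$.

For $n=1$ the meaning of the Aubin property is well understood. Dontchev and Rockafellar [5] proved that, over a polyhedron and under canonical perturbations, it makes the solution a single-valued Lipschitz function of the parameter. This was extended to second-order cone and semidefinite programs in [6, 7], and to $C^2$-cone reducible sets by Ma and Sun [8]. For $n\ge2$ solutions are usually not isolated, and the corresponding question is whether a Pareto solution can be followed by a single-valued Lipschitz function. The Aubin property of a general mapping does not even give a continuous selection. The selection theorems in [9] and [10] need convex values and Clarke's rank condition, respectively, and [11] concerns scalar problems.

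The aim of this paper is to answer this question. We assume that $F$ is $C^1$ and amply parameterized, and that $K(u)$ is given by nondegenerate polyhedral, second-order cone and semidefinite constraints. Theorem 4.1 shows that the Aubin properties of $S$ and $S^w$ are equivalent. They hold exactly when a Lipschitz selection of Pareto solutions issues from every nearby weak solution, and this persists under $C^1$-small changes of $F$. The domain and the Lipschitz constant of the selection may depend on its starting point. To our knowledge, no such result was known for $n\ge2$, even over polyhedra.

The main difficulty is that the Aubin property controls $y$ but not $\xi$. In Example 4.1, $S$ has the Aubin property, yet no Lipschitz selection through the reference point has Lipschitz weights. Hence the theorem cannot be obtained from a Lipschitz implicit function theorem for the system (1.2) in $(y,\xi)$. We show instead that the Aubin property implies a part of the normal cone criterion for (1.2), namely the part coming from normal faces of small dimension. A topological argument, combined with a rescaling in which some weights move at the rate $\sqrt t$, shows that this part suffices.

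Several ingredients have precedents. Extreme multipliers were used for tilt stability in [12], and rank-one perturbations in the radius theorem [13]. Degree and covering arguments for normal maps appear in [8, 14]. The passage from weak to proper solutions follows the idea of [15].

Section 2 collects the geometry of normal cone mappings that we need. Section 3 constructs selections for scalarized systems under the partial criterion. Section 4 proves the main theorem and gives examples showing its limits.

## 2. PRELIMINARIES

All spaces are Euclidean, and $B_\rho$ is the closed ball of radius $\rho$ about $0$. For a closed convex set $K$, we write $\Pi_K$, $T_K$, $N_K$ for its projection, tangent cone and normal cone mappings, and $\Gamma_K:=\operatorname{gph}N_K$. For a convex cone $P$, its polar is $P^\circ$ and its lineality space is $\operatorname{lin}P$. The regular and limiting normal cones to a closed set $X$ are $\hat N(x,X)$ and $N(x,X)$; see [16, 17].

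**Definition 2.1.** A mapping $\Sigma$ has the *Aubin property* around $(\hat u,\hat y)\in\operatorname{gph}\Sigma$ if there are neighborhoods $U$ of $\hat u$ and $V$ of $\hat y$ and a constant $\ell$ with $\Sigma(u')\cap V\subset\Sigma(u)+\ell\|u-u'\|B_1$ for all $u,u'\in U$.

**Proposition 2.1.** [17, Theorem 4.10] *A mapping $\Sigma$ with locally closed graph has the Aubin property around $(\hat u,\hat y)$ if and only if $(u^*,0)\in N((\hat u,\hat y),\operatorname{gph}\Sigma)$ implies $u^*=0$.*

For $(y,\nu)\in\Gamma_K$, let
$$\mathcal F(y,\nu):=\{w\mid \nu\pm tw\in N_K(y)\text{ for some }t>0\}.$$
This is the span of the smallest face of $N_K(y)$ containing $\nu$; in particular it contains $\nu$. Varying $\nu$ in $N_K(y)$ shows that
$$(a,v)\in\hat N((y,\nu),\Gamma_K)\ \Longrightarrow\ v\in T_K(y)\cap\mathcal F(y,\nu)^\perp.\tag{2.1}$$

**Definition 2.2.** Let $K\subset R^m$ and $k\ge0$. The set $N_k((y,\nu),\Gamma_K)$ consists of the limits of regular normals to $\Gamma_K$ at points $(y_j,\nu_j)\to(y,\nu)$ with $\dim\mathcal F(y_j,\nu_j)<m-k$. It is a closed subset of $N((y,\nu),\Gamma_K)$.

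If $P$ is a closed convex cone, then $\Gamma_P=\{(y,\nu)\in P\times P^\circ\mid\langle y,\nu\rangle=0\}$. By Moreau's decomposition, $(y,\nu)\mapsto y+\nu$ is a bi-Lipschitz homeomorphism of $\Gamma_P$ onto the whole space. For $y\in P$, $\lambda\in P^\circ$ and $\Psi=P\cap\lambda^\perp$, the definition of regular normals gives
$$N_P(y)\times T_P(y)\subset\hat N((y,0),\Gamma_P),\qquad \Psi^\circ\times\Psi\subset\hat N((0,\lambda),\Gamma_P).\tag{2.2}$$

Let $\mathcal K$ be the class of sets which, with respect to an orthogonal decomposition of the space, are products of a convex polyhedron and finitely many Lorentz cones and positive semidefinite cones. These sets are cone reducible [18, Section 3.4.4]. More precisely, if $\bar y\in K\in\mathcal K$, then $T:=T_K(\bar y)\in\mathcal K$, and there is a smooth local diffeomorphism $\chi$ with $\chi(0)=\bar y$ and $\nabla\chi(0)=I$ that maps $T$ onto $K$ locally. Consequently,
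$$(y,\nu)\mapsto(\chi(y),\nabla\chi(y)^{-T}\nu)\tag{2.3}$$
carries $\Gamma_T$ onto $\Gamma_K$ locally and preserves $\dim\mathcal F$.

Let $\bar\nu\in T^\circ$, and replace the polyhedral factor of $T$ by its face orthogonal to $\bar\nu$. This does not change $\operatorname{lin}T$. By the reduction lemma [19, Lemma 2E.4], it does not change $\Gamma_T$ near $(0,\bar\nu)$ either. We call the resulting pair $(T,\bar\nu)$ the *normal form* of $K$ at $(\bar y,\bar\nu)$.

**Lemma 2.1.** *Let $(T,\bar\nu)$ be a normal form. Put $P:=T\cap\bar\nu^\perp$, $E_1:=\operatorname{span}P$, $E_3:=\mathcal F(0,\bar\nu)$ and $E_2:=(E_1+E_3)^\perp$. Let $\Pi_i$ be the projection onto $E_i$. Then $P\in\mathcal K$, $E_1\perp E_3$, and the following hold.*

*(a) For $t>0$, the map $\delta_t:=t\Pi_1+\sqrt t\,\Pi_2+\Pi_3$ is an automorphism of both $T$ and $T^\circ$.*

*(b) There are smooth maps $J(\omega)\in\mathscr L(E_1,E_1^\perp)$ and $\beta(\omega)\in E_1$, defined for $\omega\in E_1^\perp$ with $\Pi_3\omega$ small, with $J(0)=0$, $\beta(0)=0$ and $\nabla\beta(0)=0$, such that the diffeomorphism*
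$$\Theta(y,\nu):=\big(y+J(\omega)\Pi_1y,\ \bar\nu+\nu+\beta(\omega)\big),\qquad\omega=\nu-\Pi_1\nu,$$
*satisfies $\Theta(y,\nu)\in\Gamma_T\Leftrightarrow(y,\nu)\in\Gamma_P$. On $\Gamma_P$, the number $\dim\mathcal F(\Theta(y,\nu))$ depends only on $\Pi_1\nu$.*

*Proof.* We argue factor by factor. For the polyhedral factor, $P=T$, $E_3=T^\perp$ and $E_2=\{0\}$, and we take $J=0$ and $\beta=0$.

For a semidefinite factor, choose a basis in which $\bar\nu=\operatorname{diag}(0,\bar N)$ with $\bar N$ negative definite. The spaces $E_1,E_2,E_3$ are the upper left, off-diagonal and lower right blocks. The map $\delta_t$ is the congruence by $\operatorname{diag}(\sqrt t\,I,I)$. Write $\omega=(\omega_2,\omega_3)$ and put
$$N=\bar N+\omega_3,\qquad\beta(\omega)=\omega_2N^{-1}\omega_2^T,\qquad R=\begin{pmatrix}I&\omega_2N^{-1}\\0&I\end{pmatrix}.$$
For $\lambda\in E_1$ we have $\bar\nu+\lambda+\omega+\beta(\omega)=R\operatorname{diag}(\lambda,N)R^T$, whose rank depends only on $\lambda$. This matrix belongs to $N_T(y')$ exactly when $y'=R^{-T}\operatorname{diag}(x,0)R^{-1}$ and $(x,\lambda)\in\Gamma_P$. The upper left block of $y'$ is $x$, and its other blocks define $J(\omega)x$.

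For a Lorentz factor, the cases $\bar\nu=0$ and $\bar\nu\in\operatorname{int}T^\circ$ are trivial. Otherwise write the cone as $\{(a,b,c)\mid a,c\ge0,\ ac\ge\|b\|^2\}$, with inner product $aa'+2\langle b,b'\rangle+cc'$ and $\bar\nu=(0,0,\bar N)$. Then $\delta_t(a,b,c)=(ta,\sqrt t\,b,c)$, and we take $\beta(\omega)=\|\omega_2\|^2/N$ and $J(\omega)x=x(0,-\omega_2/N,\|\omega_2\|^2/N^2)$. □

Note that $\nabla\Theta(0)=I$. Together, (2.3) and $\Theta$ identify $\Gamma_K$ near any of its points with $\Gamma_P$ near the origin, for some cone $P\in\mathcal K$.

## 3. SELECTIONS FOR SCALARIZED SYSTEMS

We begin with two topological lemmas.

**Lemma 3.1.** *Let $P\subset R^m$ and $Q\subset R^d$ be closed convex cones, and let $f:R^m\times R^m\to R^d$ be linear. Suppose that no unit vector $v\in Q^\circ$ has $f^Tv$ in the closure of $\bigcup_{y\in P}N_P(y)\times T_P(y)$. Then there are continuous maps $z(v)\in\Gamma_P$ and $q(v)\in Q$ on the unit sphere of $R^d$ with $\langle v,f(z(v))+q(v)\rangle>0$.*

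*Proof.* Write $f(y,\nu)=Ay+B\nu$. Put $y(v)=\Pi_P(A^Tv)$, $\nu_v=\Pi_{N_P(y(v))}(B^Tv)$ and $q(v)=\Pi_Q(v)$. By Moreau's decomposition,
$$f^Tv-(y(v),\nu_v)\in N_P(y(v))\times T_P(y(v)),\qquad v-q(v)\in Q^\circ.$$
The assumption and compactness give $c>0$ such that
$$\langle v,f(y(v),\nu_v)+q(v)\rangle=\|y(v)\|^2+\|\nu_v\|^2+\|q(v)\|^2\ge c.$$

The vectors $\nu_v$ are bounded but need not depend continuously on $v$. Take a partition of unity $\{\phi_i\}$ subordinate to balls of radius $\varepsilon$ about unit vectors $v_i$, and put $\nu(v)=\sum\phi_i(v)\nu_{v_i}\in P^\circ$. Then $\langle v,f(y(v),\nu(v))+q(v)\rangle\ge c-O(\varepsilon)$ and $\langle y(v),\nu(v)\rangle=O(\varepsilon)$. Let $z(v)=(y',\nu')$ be the Moreau decomposition of $y(v)+\nu(v)$. Then
$$\|y'-y(v)\|^2=\|\nu'-\nu(v)\|^2=-\langle y'-y(v),\nu'-\nu(v)\rangle\le|\langle y(v),\nu(v)\rangle|.$$
So $z$ and $q$ have the required property when $\varepsilon$ is small. □

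**Lemma 3.2.** *Let $Q$ be a closed convex cone, let $Y\subset R^N$ be a closed convex set containing no line, and let $Z\subset Y\times Q$ be nonempty, closed and convex. If $1\le d<N$, then every continuous map from the sphere $S^{d-1}$ to $(R^N\times Q)\setminus Z$ is null-homotopic.*

*Proof.* Let the map be $(x(v),q(v))$. Choose $\rho$ so that $Q'=Q\cap B_\rho$ contains all $q(v)$ and $Z'=Z\cap(R^N\times Q')$ is nonempty.

Suppose that $Z'$ is unbounded. Then $Z$ has a recession direction $(r,0)\ne0$. Since $Y$ contains no line, it lies in a half-space $\{\langle c,\cdot\rangle\le\alpha\}$ with $\langle c,r\rangle<0$. The homotopy $(x-tr,q)$, $t\ge0$, avoids $Z$. It eventually enters the convex set $\{\langle c,\cdot\rangle>\alpha\}\times Q$, which is disjoint from $Z$.

Suppose that $Z'$ is bounded, and let $2\varepsilon$ be the distance from the image of the map to $Z$. A partition of unity gives a continuous $c:Q'\to R^N$ such that $(c(q),q)$ is within $\varepsilon$ of $Z$ whenever the fiber of $Z$ over $q$ is nonempty. Since $d-1<N$, we may change $x$ by less than $\varepsilon$ so that $x(v)\ne c(q(v))$ for all $v$. The homotopy $(x+t(x-c(q)),q)$, $t\ge0$, avoids $Z$, since otherwise convexity would put $(x,q)$ within $\varepsilon$ of $Z$. It eventually enters a set $\{\|x\|>\rho'\}\times Q'$ disjoint from $Z$. This set is homotopy equivalent to $S^{N-1}$, and $d-1<N-1$. □

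The next auxiliary result treats points at which the full normal cone criterion holds.

**Proposition 3.1.** *Let $K\in\mathcal K$, let $\Omega$ be a convex polyhedron, and let $\bar x\in X:=\Gamma_K\times\Omega$. Let $f$ be a $C^1$ map into $R^d$ such that $\nabla f(\bar x)^Tv\in N(\bar x,X)$ implies $v=0$. Then there is a Lipschitz map $\sigma$ from a neighborhood of $f(\bar x)$ into $X$ with $f\circ\sigma=\mathrm{id}$ and $\sigma(f(\bar x))=\bar x$.*

*Proof.* By Section 2, we may assume that $K=P$ and $\Omega$ are cones, $\bar x=0$ and $f(0)=0$. We may also assume that $f$ is linear. Indeed, if $\sigma$ works for $\nabla f(0)$, then $f\circ\sigma-\mathrm{id}$ has Lipschitz constant less than $1/2$ near $0$, so $f\circ\sigma$ has a Lipschitz local inverse.

Let $\mathcal L:=\operatorname{lin}P\times P^\perp$, the largest subspace contained in $\Gamma_P$. We use downward induction on $\dim\mathcal L$. Since $X$ is a closed cone, the hypothesis holds at every $(z,\theta)\in X$. If $z\notin\mathcal L$, the tangent cone to $\Gamma_P$ at $z$ contains the subspace $\mathcal L+Rz$. So the induction hypothesis gives a Lipschitz local right inverse through every such point.

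If $f(z,\theta)=0$ at one of these points, let $\sigma_0$ be the right inverse through it, defined on $B_\rho$. Then $\sigma(p)=\rho^{-1}\|p\|\,\sigma_0(\rho p/\|p\|)$, with $\sigma(0)=0$, is as required.

Now assume that every zero of $f$ in $X$ has $z\in\mathcal L$. Let $U$ be the lineality space of the polyhedral cone $f(\mathcal L\times\Omega)$, and let $\pi$ be the projection onto $U^\perp$. Write $f_1=f(\cdot,0)$ and $Q=f(\{0\}\times\Omega)$. Let $P_0$ be the pointed part of $P$, viewed in its own span $E_0$, so that $\Gamma_P=\Gamma_{P_0}+\mathcal L$.

Each vector of a basis of $U$, and its negative, lies in $f(\mathcal L\times\Omega)$. Hence any residual in $U$ can be corrected in a Lipschitz way. It therefore suffices to find a Lipschitz right inverse of $\pi f_1:\Gamma_{P_0}\to U^\perp$ vanishing at $0$, and we may assume $U^\perp\ne\{0\}$.

By our assumption on the zeros, $\pi f_1(z)+q$ vanishes on $\Gamma_{P_0}\times\pi Q$ only at the origin. Apply Lemma 3.1, using (2.2), and restrict the resulting maps to $U^\perp$. We obtain a map from the unit sphere of $U^\perp$ into $(\Gamma_{P_0}\times\pi Q)\setminus\{0\}$ whose composition with $\pi f_1(z)+q$ is homotopic to the inclusion in $U^\perp\setminus\{0\}$.

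Identify $\Gamma_{P_0}$ with $E_0$. The cone $\pi Q$ is pointed. If it contained some $q_0\ne0$, then $(E_0\times\pi Q)\setminus\{0\}$ would be star-shaped about $(0,q_0)$, which is impossible. Thus $\pi Q=\{0\}$, and the homology of spheres gives $\dim E_0=\dim U^\perp$.

The local right inverses found above and invariance of domain now show that $\pi f_1:\Gamma_{P_0}\setminus\{0\}\to U^\perp\setminus\{0\}$ is a local homeomorphism with Lipschitz local inverses. It is proper by homogeneity, so it is a covering. Lifting the homotopy gives a section over the unit sphere. This section is Lipschitz, and its positively homogeneous extension is the desired right inverse. □

We now consider the system
$$\Phi(u,y,\nu,\theta):=G(u,y,\theta)+\nu=0,\qquad(y,\nu)\in\Gamma_K,\quad\theta\in\Omega,\tag{3.1}$$
where $K\subset R^m$ belongs to $\mathcal K$, $\Omega$ is closed and convex, and $G$ is $C^1$ and affine in $\theta$. At a solution, put
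$$A:=\nabla_yG,\qquad B:=\nabla_\theta G,\qquad Q:=B\big(R_+(\Omega-\theta)\big).$$

**Definition 3.1.** A solution of (3.1) is *regular* if no nonzero $v\in Q^\circ$ satisfies $(A^Tv,v)\in N((y,\nu),\Gamma_K)$. It is *$k$-regular* if

(a) $R_+(\Omega-\theta)$ contains a $k$-dimensional subspace $V$ such that $B\eta\notin\mathcal F(y,\nu)$ for all nonzero $\eta\in V$;

(b) no nonzero $v\in Q^\circ$ satisfies $(A^Tv,v)\in N_k((y,\nu),\Gamma_K)$.

Regularity is the criterion of Proposition 3.1 for $\Phi(u,\cdot)$. Both notions are invariant under the change of variables (2.3), which replaces $G$ by $\nabla\chi(y)^TG(u,\chi(y),\theta)$.

**Theorem 3.1.** *Let $(\bar y,\bar\nu,\bar\theta)$ be a $k$-regular solution of (3.1) for $u=\bar u$. Then:*

*(i) it is a limit of regular solutions for $u=\bar u$;*

*(ii) for $u$ near $\bar u$ there are solutions $(y(u),\nu(u),\theta(u))$, equal to it at $\bar u$, such that $y$ is Lipschitz and $\theta$ is Hölder continuous with exponent $1/2$. If $K$ is polyhedral, $\theta$ is Lipschitz.*

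*Proof.* We pass to the normal form, so $K=T$ and $\bar y=0$, and use the notation of Lemma 2.1. Put $L:=\operatorname{lin}T=\operatorname{lin}P$. We argue by downward induction on $\dim L$.

*Step 1: a model system.* By compactness, there are $\eta_1,\dots,\eta_r\in R_+(\Omega-\bar\theta)$ such that Definition 3.1(b) still holds with $Q$ replaced by $BV+\sum R_+B\eta_i$. Let $Q_1$ be the image of this cone under $\Pi_1$. Write $V=V_1\oplus V_2$, where $V_2=\{\eta\in V\mid\Pi_1B\eta=0\}$, and put
$$A_1=\Pi_1A\Pi_1,\qquad W_1=\Pi_1BV_1,\qquad W_2=\Pi_2BV_2.$$
Definition 3.1(a) gives $\dim W_1+\dim W_2=k$. The *model* is the system
$$\Phi_0:=A_1y+\nu-\bar\nu+\Pi_1B\Big(\sum\tau_i\eta_i+\eta^1\Big)+\Pi_2B\eta^2=0,\tag{3.2}$$
with $(y,\nu)\in\Gamma_T$ and $(\tau,\eta^1,\eta^2)\in\Omega_0:=R^r_+\times V_1\times V_2$. It has the form (3.1). All its solutions satisfy $\Pi_3\nu=\bar\nu$, so they lie in the range of $\Theta$.

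Let $\mathcal N$ be the closure of the union of the cones $\hat N(z,\Gamma_P)$ over all $z\in\Gamma_P$ with $\dim\mathcal F(\Theta z)<m-k$. By Lemma 2.1, this dimension is unchanged when $z$ is scaled down. Since $\nabla\Theta(0)=I$, it follows that $\mathcal N=N_k((0,\bar\nu),\Gamma_T)$. Moreover, $\mathcal N\subset R^m\times E_1$, and $\mathcal N$ is invariant under translations by $E_1^\perp\times\{0\}$. Thus Definition 3.1(b) gives
$$v\in E_1\cap Q_1^\circ,\quad(A_1^Tv,v)\in\mathcal N\quad\Longrightarrow\quad v=0.\tag{3.3}$$
In Steps 2 and 3 we show that the model has a regular solution.

*Step 2: suppose that the model has a solution with $y\notin L$.* The set $N_T(y)\cap(\nu+W_1+W_2)$ contains no line, because $\operatorname{lin}T^\circ\subset E_3$. Replace $\nu$ by an extreme point of this set, and adjust $\eta^1,\eta^2$ so that (3.2) still holds. Then Definition 3.1(a) holds at the new solution with the subspace $\{0\}\times V_1\times V_2$.

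To verify (b), write $(y,\nu)=\Theta z$. Suppose that $v\in Q_1^\circ$ and $(A_1^Tv,v)\in N_k((y,\nu),\Gamma_T)$. Since $A_1^Tv\in E_1$ and $J$ takes values orthogonal to $E_1$,
$$\nabla\Theta(z)^T(A_1^Tv,v)=\big(A_1^Tv,\ v+\nabla\beta(\omega)^T\Pi_1v\big)\in\mathcal N.$$
The second component lies in $E_1$, while $\nabla\beta(\omega)^T\Pi_1v\in E_1^\perp$. Hence that component equals $\Pi_1v$. By (3.3), $\Pi_1v=0$, and then $v=0$.

So this solution of the model is $k$-regular. Since $\operatorname{lin}T_T(y)\supset L+Ry$, the induction hypothesis gives a regular solution of the model.

*Step 3: suppose that all solutions of the model have $y\in L$.* We claim that the solution $(0,\bar\nu,0)$ is regular. Otherwise there is a nonzero $v_0\in E_1\cap Q_1^\circ$ with $(A_1^Tv_0,v_0)\in N((0,\bar\nu),\Gamma_T)$. Since $\Gamma_T$ is invariant under $L\times\{0\}$, we have
$$v_0\in H:=E_1\cap(A_1L+W_1)^\perp.$$
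Thus $d:=\dim H$ satisfies $1\le d\le\dim E_1-\dim W_1$. It follows that $k<\dim E_1+\dim E_2$, that is,
$$\dim\mathcal F(0,\bar\nu)<m-k.\tag{3.4}$$
By (2.2) and (3.4), $N_P(x)\times T_P(x)\subset\mathcal N$ for every $x\in P$. Hence (3.3) allows us to apply Lemma 3.1 in $E_1$ to $P$, $Q_1$ and $f(x,\lambda)=A_1x+\lambda$.

Let $\pi$ be the projection onto $H$, and put $E_0=E_1\cap L^\perp$. For $w\in W_2$ we have $\bar\nu+w+\beta(w)\in T^\circ\subset L^\perp$, so $\beta(w)\in E_0$. On $X:=E_0\times W_2\times\pi Q_1$, define
$$\varphi(\mu,w,q):=\pi\big(A_1x+\lambda+\beta(w)\big)+q,$$
where $(x,\lambda)$ is the Moreau decomposition of $\mu-\beta(w)$ in $E_0$ with respect to $P\cap E_0$. A zero of $\varphi$ yields a solution of the model with $(y,\nu)=\Theta(x+x',\lambda+w)$ for some $x'\in L$. By the assumption of this step, $x=0$. Therefore
$$Z:=\varphi^{-1}(0)=\{(\mu,w,q)\in X\mid\bar\nu+\mu+w\in T^\circ,\ \pi\mu+q=0\}.$$
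This set is closed and convex, and $\{(\mu,w)\in E_0\times W_2\mid\bar\nu+\mu+w\in T^\circ\}$ contains no line.

Restrict the maps of Lemma 3.1 to $H$, discard their $L$-component, and take $w=0$. We obtain a map $\gamma$ from the unit sphere of $H$ into $X\setminus Z$ with $\langle v,\varphi(\gamma(v))\rangle>0$. Hence $\gamma$ is not null-homotopic.

By (3.3), $(A_1^Tv_0,v_0)\notin\mathcal N$. So it is a limit of regular normals at points where $\dim\mathcal F\ge m-k$. Since always $\mathcal F\subset L^\perp$, we get $\dim L\le k$.

If $\dim L<k$, then
$$\dim(E_0\times W_2)=\dim E_1-\dim L+k-\dim W_1>d,$$
and Lemma 3.2 gives a contradiction.

If $\dim L=k$, then $\mathcal F=L^\perp$ at those points, so $v_0\in L$ by (2.1). By (3.4), $\bar\nu\notin\operatorname{ri}T^\circ$, and hence $P\ne L$. Choose $\lambda\in P^\circ\cap E_1$ exposing a face $\Psi=L+R_+r$ of $P$ with $r\notin L$. Then $\bar\nu+\lambda\in T^\circ\setminus\operatorname{ri}T^\circ$, so $\Psi^\circ\times\Psi\subset\mathcal N$ by (2.2).

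Both $v_0$ and $-v_0$ lie in $\Psi$. Since $A_1^Tv_0\perp L$, one of $\pm A_1^Tv_0$ lies in $\Psi^\circ$. Thus (3.3) forces $-v_0\notin Q_1^\circ$, and there is $q_0\in\pi Q_1$ with $\langle v_0,q_0\rangle<0$. On the other hand, $\langle v_0,q\rangle\le0$ on $X$, and $\langle v_0,q\rangle=-\langle v_0,\mu\rangle=0$ on $Z$. So $X\setminus Z$ is star-shaped about $(0,0,q_0)$, again a contradiction. The claim follows. This step also covers the base case $L=R^m$.

*Step 4: rescaling.* Put $h_t:=t\delta_t^{-1}=\Pi_1+\sqrt t\,\Pi_2+t\Pi_3$. For $x=(y,\nu,\tau,\eta^1,\eta^2)$, write $\eta=\sum\tau_i\eta_i+\eta^1$ and define
$$X_t(x):=\big(th_ty,\ \delta_t\nu,\ \bar\theta+t\eta+\sqrt t\,\eta^2\big),\qquad\Phi_t(a,x):=\delta_t^{-1}\Phi(\bar u+ta,X_t(x)).$$
By Lemma 2.1(a), the first two components of $X_t$ form a linear automorphism of $\Gamma_T$. For small $t$, $X_t$ maps any given bounded part of $\Gamma_T\times\Omega_0$ into $\Gamma_T\times\Omega$.

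With $B_t=\nabla_\theta G(\bar u+ta,th_ty)=B+O(t)$, we have
$$\Phi_t=\nu-\bar\nu+t^{-1}h_t\big(G(\bar u+ta,th_ty,\bar\theta)+\bar\nu\big)+h_tB_t\eta+t^{-1/2}h_tB_t\eta^2.$$
Recall that $\Pi_1B\eta^2=0$. As $t\downarrow0$, this formula shows that, on bounded sets,
$$\Phi_t(a,x)\to\Phi_0(x)+\Pi_1\nabla_uG(\bar u,0,\bar\theta)\,a\quad\text{in }C^1,$$
and that $t\,\partial_t\Phi_t$ stays bounded.

Let $x^*$ be a regular solution of the model. Proposition 3.1 gives a Lipschitz right inverse $\sigma:B_\rho\to\Gamma_T\times\Omega_0$ of $\Phi_0$ with $\sigma(0)=x^*$. There is $\varepsilon>0$ such that, for $0<t\le\varepsilon$ and $\|a\|\le\varepsilon$, the map $p\mapsto p-\Phi_t(a,\sigma(p))$ is a contraction of $B_\rho$ with constant $1/2$. Its fixed point $p(t,a)$ is Lipschitz in $(\log t,a)$, and $p(t,0)\to0$.

The point $X_t(\sigma(p(t,a)))$ solves (3.1) for $u=\bar u+ta$. It tends to $(0,\bar\nu,\bar\theta)$ as $t\downarrow0$; for the second component, this follows from the equation.

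For $a=0$, we have $\sigma(p(t,0))\to x^*$ and $\nabla_x\Phi_t\to\nabla\Phi_0$. Since the limiting normal cone mapping has closed graph, $\sigma(p(t,0))$ is a regular solution of $\Phi_t(0,\cdot)=0$ for small $t$. Its image under $X_t$ is then regular for (3.1). This proves (i).

For (ii), take $t=\|u-\bar u\|/\varepsilon$ and $a=(u-\bar u)/t$. The pair $(\log t,a)$ has local Lipschitz constant $O(1/t)$ in $u$. So the resulting $y(u)$ and $\theta(u)$ have local Lipschitz constants $O(1)$ and $O(\|u-\bar u\|^{-1/2})$ for $u\ne\bar u$, and they are continuous at $\bar u$. Integration along segments gives (ii). If $K$ is polyhedral, then $E_2=\{0\}$, so $V_2=\{0\}$ and the term with $\sqrt t$ is absent. □

## 4. AUBIN PROPERTY AND LIPSCHITZ SELECTIONS OF THE SOLUTION MAPPING

We make the following assumptions at $(\hat u,\hat y)$.

**(A1)** Near $(\hat u,\hat y)$, the convex sets $K(u)$ are given by $g(u,y)\in D$. Here $D\subset R^s$ belongs to $\mathcal K$, $g$ is $C^2$, and
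$$\nabla_yg(\hat u,\hat y)R^m+\operatorname{lin}T_D(g(\hat u,\hat y))=R^s.$$

**(A2)** $F$ is $C^1$ and amply parameterized: $u=(u_1,u_2)$, the map $g$ does not depend on $u_2$, and $\nabla_{u_2}F(\hat u,\hat y)$ maps onto $\mathscr L(R^m,R^n)$.

Assumption (A1) covers every fixed set in $\mathcal K$, including every polyhedron, and moving smooth constraints with linearly independent active gradients. Assumption (A2) holds for the canonical perturbation $F(u,y)=F_0(u_1,y)-u_2$.

**Theorem 4.1.** *Let $\hat y\in S(\hat u)$, and let (A1) and (A2) hold. The following are equivalent.*

*(i) $S$ has the Aubin property around $(\hat u,\hat y)$.*

*(ii) $S^w$ has the Aubin property around $(\hat u,\hat y)$.*

*(iii) There are a bounded neighborhood $O$ of $(\hat u,\hat y)$ and $\varepsilon>0$ such that the following holds for $F$, and also with $F$ replaced by any $C^1$ mapping $F'$ with $\|F'-F\|_{C^1(O)}<\varepsilon$. For every $(u_0,y_0)\in O\cap\operatorname{gph}S^w$, there is a Lipschitz map $s$, defined near $u_0$, with*
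$$s(u_0)=y_0,\qquad s(u)\in S^p(u)\subset S(u)\quad\text{for }u\ne u_0.$$

*Moreover, in (iii), $s(u)$ admits a weight $\xi(u)$ that is Hölder continuous with exponent $1/2$, and Lipschitz if $D$ is polyhedral.*

We first reduce to a fixed feasible set. Compose $g$ with the inverse of the map $\chi$ for $D$, and project along $\operatorname{lin}T_D$. By (A1), the resulting constraint map has surjective derivative in $y$. Hence there is a local $C^2$ change of variables $y=\phi(u_1,x)$ that turns $K(u)$ into a fixed set $K\in\mathcal K$, which is polyhedral if $D$ is.

This change replaces $F$ by $F(u,\phi)\nabla_x\phi$ in (1.2). It preserves weights, (A2), $C^1$-smallness, the Aubin property and Lipschitz selections. The only property of $S$ used below is $S^p\subset S\subset S^w$, which is also preserved. So we assume that $K(u)=K\in\mathcal K$ and that $\nabla_uF(\hat u,\hat y)$ is onto.

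Put $\hat M=F(\hat u,\hat y)$, let $A_\xi$ be the Jacobian of $F(\hat u,\cdot)^T\xi$ at $\hat y$, and let
$$\Lambda(M,y):=\{\xi\in\Delta\mid-M^T\xi\in N_K(y)\}.$$
We shall use the following condition.

**(E)** There are $c,\delta>0$ such that $\|A_\xi^Tv-a\|\ge c\|v\|$ whenever $\|M-\hat M\|<\delta$, $\|y-\hat y\|<\delta$, $\xi$ is an extreme point of $\Lambda(M,y)$, $(a,v)\in\hat N((y,-M^T\xi),\Gamma_K)$ and $Mv\in-C$.

**Proposition 4.1.** *If $S^w$ has the Aubin property around $(\hat u,\hat y)$, then (E) holds.*

*Proof.* The implicit function theorem gives a $C^1$ map $\rho$ with $\rho(\hat M,\hat y)=\hat u$ and $F(\rho(M,y),y)=M$. By the Aubin property there are $\ell,\delta>0$ with the following property. Let $M$ and $y$ be within $\delta$ of $\hat M$ and $\hat y$, with $\Lambda(M,y)\ne\emptyset$, and let $\|v\|=1$. Then, for small $t>0$, there is
$$y_t\in S^w\big(\rho(M-tev^T,y)\big)\quad\text{with}\quad\|y_t-y\|\le\ell t.$$
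Let $\xi_t$ be a weight of $y_t$. After decreasing $\delta$, continuity of $\nabla_yF$ lets us write (1.2) as
$$0=M^T\xi_t-tv+A_{\xi_t}(y_t-y)+r_t+\nu_t,\qquad\nu_t\in N_K(y_t),\quad\|r_t\|\le t/2.\tag{4.1}$$
Fix such $M$ and $y$. Let $T=T_K(y)$, let $\chi$ be the map of Section 2 at $y$, and suppose that $v\in T$ and $Mv\in-C$.

*Step 1.* We show that there are $\xi\in\Lambda(M,y)$ and $h$ such that, with $\nu=-M^T\xi$,
$$h\in T\cap\nu^\perp,\qquad\|h\|\le\ell,\qquad\langle v,A_\xi h\rangle-\langle\nu,\nabla^2\chi(0)(h,v)\rangle\ge\tfrac12.\tag{4.2}$$
Write $y_t=\chi(x_t)$. Along a sequence $t\downarrow0$, we have $x_t/t\to h\in T$, $\xi_t\to\xi\in\Lambda(M,y)$ and $\nu_t\to\nu$. Since $\nabla\chi(x_t)^T\nu_t\in N_T(x_t)$, we get $h\perp\nu$ and
$$0\ge\langle\nu_t,\nabla\chi(x_t)v\rangle=\langle\nu_t,v\rangle+t\langle\nu,\nabla^2\chi(0)(h,v)\rangle+o(t).$$
Pair (4.1) with $v$, use $\langle Mv,\xi_t\rangle\le0$, and divide by $t$. This gives (4.2).

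*Step 2.* We show that, for every extreme point $\xi$ of $\Lambda(M,y)$, (4.2) holds with a suitable $h$. Exposed points are dense among the extreme points by Straszewicz's theorem, and (4.2) passes to limits. So we may assume that $\xi$ is exposed. Choose $\psi\in R^n$ with $\langle\psi,\xi\rangle=0$ and $\langle\psi,\cdot\rangle<0$ on the rest of $\Lambda(M,y)$.

For $\varepsilon>0$, let $b_\varepsilon$ be the projection of $v$ onto the closed convex set $(M^T+\varepsilon v\psi^T)\Delta+N_K(y)$, which contains $0$. Put
$$M_\varepsilon=M+\varepsilon\psi v^T-eb_\varepsilon^T,\qquad v_\varepsilon=v-b_\varepsilon.$$
Then $\Lambda(M_\varepsilon,y)\ne\emptyset$, and $v_\varepsilon$ is normal at $0$ to $M_\varepsilon^T\Delta+N_K(y)$. Hence $v_\varepsilon\in T$ and $M_\varepsilon v_\varepsilon\in-C$.

Every $\xi'\in\Lambda(M_\varepsilon,y)$ satisfies $b_\varepsilon\in M^T\xi'+\varepsilon\langle\psi,\xi'\rangle v+N_K(y)$. Therefore
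$$\|b_\varepsilon\|^2\le\langle v,b_\varepsilon\rangle\le\varepsilon\langle\psi,\xi'\rangle.$$
Thus $b_\varepsilon\to0$ and $\langle\psi,\xi'\rangle\ge0$, so $\Lambda(M_\varepsilon,y)$ shrinks to $\{\xi\}$. Apply Step 1 to $M_\varepsilon$ and $v_\varepsilon/\|v_\varepsilon\|$, and let $\varepsilon\downarrow0$.

*Step 3.* Let $\xi$ and $(a,v)$ be as in (E), with $\|v\|=1$. By (2.1), $v\in T$, so Step 2 gives $h$ satisfying (4.2). The curve $(\chi(th),\nabla\chi(th)^{-T}\nu)$, $t\ge0$, lies in $\Gamma_K$. Hence
$$\langle a,h\rangle-\langle\nu,\nabla^2\chi(0)(h,v)\rangle\le0.$$
Together with (4.2), this gives $\langle A_\xi^Tv-a,h\rangle\ge1/2$. So (E) holds with $c=1/(2\ell)$. □

**Proposition 4.2.** *Let (E) hold. There are $O$ and $\varepsilon$ with the following property. Let $F'$ be $C^1$ with $\|F'-F\|_{C^1(O)}<\varepsilon$, let $(u,y)\in O$, put $M=F'(u,y)$, and let $\xi$ be an extreme point of $\Lambda(M,y)$. Then, for some $k$, $(y,-M^T\xi,\xi)$ is a $k$-regular solution of (3.1) with $G(u,y,\theta)=F'(u,y)^T\theta$ and $\Omega=\Delta$.*

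*Proof.* Choose $O$ and $\varepsilon$ so that $M$ and $y$ lie in the range of (E), and $A=\nabla_yG$ satisfies $\|A-A_\xi\|<c$. Put $\nu=-M^T\xi$. Let $V=\{\eta\mid\xi\pm t\eta\in\Delta\text{ for some }t>0\}$ and $k=\dim V$. Since $\xi$ is extreme in $\Lambda(M,y)$, Definition 3.1(a) holds.

Suppose that Definition 3.1(b) fails for a unit vector $v$. Then there are regular normals $(a_j,v_j)\to(A^Tv,v)$, with $\|v_j\|=1$, at points $(y_j,\nu_j)\to(y,\nu)$ where $\mathcal F_j:=\mathcal F(y_j,\nu_j)$ has dimension less than $m-k$. By (2.1), $v_j\perp\nu_j$, so $\langle\xi,Mv\rangle=0$. Since $v\in Q^\circ$, it follows that $Mv\in-C$.

The space $\mathcal F_j^\perp\cap v_j^\perp$ has dimension at least $k$, and $\xi\notin V$. So there is a linear map $R_j$ from $R^n$ into this space that vanishes at $\xi$ and is injective on $V$. Put
$$c_j=Mv-Mv_j-\langle\nu,v_j\rangle e,\qquad M_j=M+e(\nu-\nu_j)^T+c_jv_j^T+\varepsilon_jR_j^T.$$
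Then $\langle c_j,\xi\rangle=0$, and hence $M_j^T\xi=-\nu_j$ and $M_jv_j=Mv\in-C$.

For all but finitely many values of $\varepsilon_j$, the map $M_j^T$ is injective on $V$ modulo $\mathcal F_j$. For those values, $\xi$ is an extreme point of $\Lambda(M_j,y_j)$. Choose such $\varepsilon_j$ so small that $M_j\to M$. Then (E) gives $\|A_\xi^Tv_j-a_j\|\ge c$ for large $j$. In the limit, $\|(A_\xi-A)^Tv\|\ge c$, a contradiction. □

*Proof of Theorem 4.1.* Fix $\xi^0\in\Delta\cap\operatorname{int}C^*$.

(ii) ⇒ (iii). By Proposition 4.1, (E) holds. Take $O$ and $\varepsilon$ from Proposition 4.2, and let $F'$ and $(u_0,y_0)$ be as in (iii). The nonempty compact convex set $\Lambda(F'(u_0,y_0),y_0)$ has an extreme point. Apply Theorem 3.1 there, with the parameter $(u,\alpha)$ near $(u_0,0)$, to
$$G(u,\alpha,y,\theta)=F'(u,y)^T\big((1-\alpha)\theta+\alpha\xi^0\big),\qquad\Omega=\Delta.$$
We obtain a Lipschitz map $y(u,\alpha)$ with $y(u_0,0)=y_0$, whose values are proper solutions when $\alpha>0$ is small. Set $s(u)=y(u,\|u-u_0\|)$. The statement on the weights follows from Theorem 3.1(ii).

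(ii) ⇒ (i). Letting $\alpha\downarrow0$ in $y(u_0,\alpha)$ shows that $y_0\in\operatorname{cl}S^p(u_0)$ for every $(u_0,y_0)\in O\cap\operatorname{gph}S^w$. Hence the inclusion of Definition 2.1 passes from $S^w$ to $S$, with smaller neighborhoods and a larger constant.

(i) ⇒ (ii). Let $(u,y)\in\operatorname{gph}S^w$ be near $(\hat u,\hat y)$, with weight $\xi$, and put $M=F(u,y)$. For $\xi_\alpha=(1-\alpha)\xi+\alpha\xi^0$, the matrix $M_\alpha=M+e(\xi-\xi_\alpha)^TM$ satisfies $M_\alpha^T\xi_\alpha=M^T\xi$. Since $\nabla_uF$ is onto, $M_\alpha=F(u_\alpha,y)$ with $u_\alpha\to u$ as $\alpha\downarrow0$. Thus $y\in S^p(u_\alpha)$. For $u'$ near $\hat u$, (i) gives
$$\operatorname{dist}(y,S^w(u'))\le\operatorname{dist}(y,S(u'))\le\ell\|u_\alpha-u'\|.$$
Let $\alpha\downarrow0$.

(iii) ⇒ (ii). The graph of $S^w$ is the preimage of the closed set $\Sigma=\{(M,y)\mid\Lambda(M,y)\ne\emptyset\}$ under the submersion $(u,y)\mapsto(F(u,y),y)$. Suppose that (ii) fails. By Proposition 2.1, there are regular normals $(u_j^*,y_j^*)$ to this graph at points $(u_j,y_j)\to(\hat u,\hat y)$, with $\|u_j^*\|=1$ and $y_j^*\to0$. By [16, Exercise 6.7],
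$$u_j^*=\nabla_uF(u_j,y_j)^TM_j^*,\qquad y_j^*=\nabla_yF(u_j,y_j)^TM_j^*+z_j^*,$$
where $(M_j^*,z_j^*)$ is a regular normal to $\Sigma$. In particular, $M_j^*$ is bounded away from $0$. Put
$$F_j(u,y)=F(u,y)-\langle y_j^*,y-y_j\rangle M_j^*/\langle M_j^*,M_j^*\rangle.$$
Then $F_j\to F$ in $C^1(O)$, and $(u_j^*,0)$ is a regular normal at $(u_j,y_j)$ to the graph of the weak solution mapping of $F_j$. A Lipschitz selection through that point gives $\langle u_j^*,u-u_j\rangle\le o(\|u-u_j\|)$. So $u_j^*=0$, a contradiction. □

The proof shows that (E) is also equivalent to (i)–(iii), and that $S$ may be replaced by any mapping between $S^p$ and $S^w$. This gives the following consequence.

**Corollary 4.1.** *Let $f(u,y)\in R^n$ be $C^2$ and $C$-convex in $y$, and let (A1) and (A2) hold for $F=\nabla_yf$. Suppose that the mapping assigning to $u$ the efficient solutions of $\operatorname{Min}_C\{f(u,y)\mid y\in K(u)\}$ has the Aubin property around $(\hat u,\hat y)$. Then it has a Lipschitz local selection through every nearby point of its graph.*

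*Proof.* By $C$-convexity, this mapping lies between $S^p$ and $S^w$. □

**Remark 4.1.** Let $n=1$ and $F(u,y)=f(y)-u$. A Lipschitz selection gives a continuous right inverse of the normal map $z\mapsto f(\Pi_Kz)+z-\Pi_Kz$. By invariance of domain, $S$ is then locally single-valued. Thus Theorem 4.1 contains the equivalence in [5], and that in [8] for $K\in\mathcal K$. It also follows that the theorem fails for general convex sets, since [8, Section 5] exhibits a solution mapping that has the Aubin property and is locally two-valued. We do not know whether Theorem 4.1 extends to all $C^2$-cone reducible sets when $n\ge2$.

The first example shows that the exponent $1/2$ cannot be improved.

**Example 4.1.** Let $C=R^3_+$ and $e=(1,1,1)$. Let $K\subset R^6$ be the product of two copies of the cone of positive semidefinite $2\times2$ matrices. For $y=(Y_1,Y_2)$, let $x_i$ be the upper left entry of $Y_i$. Define $F(u,y)=F_0(y)-u$, where, for $\xi\in\Delta$,
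$$F_0(y)^T\xi=\left(\begin{pmatrix}(Hx)_i&w_i\\w_i&1\end{pmatrix}\right)_{i=1,2},\qquad w_i=\xi_i-\xi_3,\qquad H=\begin{pmatrix}-1&2\\2&-1\end{pmatrix}.$$
At $(\hat u,\hat y)=(0,0)$, the only weight is $\hat\xi=(1/3,1/3,1/3)$.

We verify (E). If it fails, there are $(M_j,y_j)\to(\hat M,0)$, extreme weights $\xi_j\to\hat\xi$, and regular normals $(a_j,v_j)$ with $\|v_j\|=1$, $M_jv_j\le0$ and $a_j-A_{\xi_j}^Tv_j\to0$. Since $\xi_j>0$ and $\langle\xi_j,M_jv_j\rangle=0$, we have $M_jv_j=0$. By extremality, $M_j^T$ maps the plane $e^\perp$ injectively modulo $\mathcal F(y_j,\nu_j)$, where $\nu_j=-M_j^T\xi_j$. Both the image of this plane and $\mathcal F(y_j,\nu_j)$ are orthogonal to $v_j$, so $\dim\mathcal F(y_j,\nu_j)\le3$. Hence both blocks of $\nu_j$ have rank one.

By Lemma 2.1(b), a cluster point $v$ of $(v_j)$ lies in $E_1=R^2$ and satisfies $(Hv,v)\in N_{R^2_+}(x)\times T_{R^2_+}(x)$ for some $x\ge0$. If $x=0$, then $v\ge0$ and $Hv\le0$, so $v=0$. If $x_1>0=x_2$, then $v_1=2v_2$, $v_2\ge0$ and $3v_2\le0$, so $v=0$; the case $x_2>0=x_1$ is symmetric. If $x>0$, then $Hv=0$, so $v=0$. This contradiction proves (E). Thus $S$ has the Aubin property, and Theorem 4.1 applies.

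Suppose that a Lipschitz selection through $(0,0)$ had weights with $\|\xi(u)-\hat\xi\|=o(\|u\|^{1/2})$. Restrict $u$ to the perturbations that subtract $p_i$ from $(Hx)_i$. Taking Schur complements in (1.2) gives
$$0\le x\perp Hx-p-(w_1^2,w_2^2)\ge0,\qquad w_i^2=o(\|p\|).$$
By the Arzelà–Ascoli theorem, the maps $x(tp)/t$ have a Lipschitz limit along a sequence $t\downarrow0$. This limit solves $0\le x\perp Hx-p\ge0$ for all $p\in R^2$, so it yields a continuous right inverse of $z\mapsto Hz^+-z^-$. That right inverse is injective and proper, hence onto by invariance of domain. The complementarity problem would therefore have a unique solution for each $p$. But for $p=(-1,-1)$, both $x=0$ and $x=(1,0)$ are solutions.

The second example shows that (A2) cannot be weakened to a common perturbation of all criteria, although such a perturbation moves the equation in (1.2) in every direction.

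**Example 4.2.** Identify $R^2$ with $\mathbb C$, and put $\zeta=\exp(2\pi i/5)$. Let $C=R^3_+$, $e=(1,1,1)$ and $K=\mathbb C\times R^5_+$. Let $w(\xi)$ map $\Delta$ affinely onto a triangle whose interior contains the pentagon $\{w\mid\langle\zeta^j,w\rangle\le1,\ j=1,\dots,5\}$. For $y=(y_0,\dots,y_5)$ and $u=(u_0,\dots,u_5)$ in $\mathbb C\times R^5$, define
$$F(u,y)^T\xi=\Big(\sum_{j=1}^5\zeta^{2j}y_j,\ \big(1-\langle\zeta^j,w(\xi)\rangle\big)_{j=1}^5\Big)-u.$$
Let $\mathcal P\subset R^5_+$ be the set of vectors supported on two cyclically adjacent indices, and let $h(y)=\sum\zeta^{2j}y_j$ on $\mathcal P$. For small $u$, the perturbed pentagon has the same adjacencies, so
$$S(u)=S^w(u)=\mathbb C\times h^{-1}(u_0).$$
The map $h$ sends each of the five quadrants of $\mathcal P$ isomorphically onto a sector of angle $4\pi/5$. Away from the origin it is a connected two-sheeted covering of $\mathbb C\setminus\{0\}$. Hence $S$ has the Aubin property around $(0,0)$, but it has no continuous selection on any neighborhood of $0$.
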